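\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\W}{W}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathsf Y}
\newcommand{\s}{\mathsf s}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}

\title{Lipschitz denoising diffusion probabilistic models for general distributions via the Moreau envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

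\begin{document}
\maketitle

\begin{abstract}
We determine which distributions on $\R^d$ can be generated, up to Wasserstein error $\eps\sqrt d$, by denoising diffusion probabilistic models (DDPMs) whose Lipschitz constants and numbers of steps do not depend on $d$.
There are three main results.
(i) Every distribution with bounded variance per coordinate is close to a mixture of outputs of such models, whose components have almost the same smoothed score as the target itself.
It follows that every distribution satisfying a logarithmic Sobolev inequality, or merely a transport-information inequality, is close to a single Lipschitz image of a Gaussian measure, with a dimension-free Lipschitz constant.
At this accuracy, Lipschitz DDPMs, Lipschitz transport and logarithmic Sobolev inequalities therefore describe the same class.
(ii) A Poincar\'e inequality does not suffice. We construct isotropic distributions with bounded Poincar\'e constant at distance $c\sqrt d$ from every distribution whose transportation cost constant is at most $c\sqrt d$.
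(iii) Without any regularity of the target, the score has $M/(1-t)$-Lipschitz approximations with integrated squared error of order $d/M$, and this order is optimal.
The positive results come from the Moreau envelope of the log-density.

\medskip
\noindent\textit{Keywords}: Fisher information, Lipschitz transport, logarithmic Sobolev inequality, measure decomposition, Poincar\'e inequality, score approximation.
\end{abstract}

\section{Introduction}

Diffusion models generate data in very high dimension from a modest number of evaluations of a learned vector field.
The basic example is the denoising diffusion probabilistic model (DDPM) of \cite{SDWMG15,HJA20}.
In practice its number of steps is far below the dimension $d$, and one would like to know for which target distributions $P^*$ this is possible.
Since data with coordinates of unit size have norm of order $\sqrt d$, a natural requirement is a Wasserstein error of $\eps\sqrt d$ at a cost depending only on $\eps$.

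Bounds of this type have been obtained under Lipschitz-type conditions on the true or learned score \cite{AVD25,St26,Ko26}; see also \cite{ZPW26}.
Koike \cite{Ko26} showed that these conditions have a strong consequence: the law of the DDPM output satisfies a logarithmic Sobolev inequality with a dimension-free constant.
He then asked whether a target must satisfy a quadratic transportation cost inequality for the optimal bound to hold, and showed that a log-concave target need not.
Two questions remain.
Is every log-Sobolev distribution within reach of a Lipschitz DDPM?
And is the log-concave case explained by the Poincar\'e inequality, for which a dimension-free bound has recently been announced (see, e.g., \cite{BaKa26})?

The first question is also one about transport maps.
A Lipschitz image of a Gaussian measure satisfies a logarithmic Sobolev inequality, and since Caffarelli's contraction theorem \cite{Ca00} many such maps have been constructed \cite{KiMi12,MiSh24,FMS24,St26}.
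These constructions assume convexity of the potential, a controlled perturbation of it, or a mixture structure.
The logarithmic Sobolev inequality alone does not give an exact Lipschitz map, even when $d=1$.
We know of no published result that derives a dimension-free Lipschitz map, even an approximate one, from this inequality alone.

This paper answers both questions.
First, we prove a decomposition theorem that needs only a bound on the variance of $P^*$ (Theorem \ref{thm:dec}).
It implies that every log-Sobolev distribution is within $\eps\sqrt d$ of the output of a DDPM with nonexpansive denoisers and a number of steps polynomial in $1/\eps$ (Theorem \ref{thm:ls}).
This is a converse to \cite[Theorem 3.4]{Ko26}, and it characterizes the targets of Lipschitz DDPMs (Corollary \ref{cor:equiv}).
Second, we show that the conclusion fails under a Poincar\'e inequality (Theorem \ref{thm:poincare}).
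The familiar examples separating the Poincar\'e and transportation cost inequalities, such as products of exponential distributions, cease to do so after a small truncation.
Ours survives every perturbation of size $c\sqrt d$.
Third, we find the optimal rate at which the score of an arbitrary distribution can be approximated by Lipschitz vector fields (Theorem \ref{thm:score}).

Our main tool is the Moreau envelope of the logarithm of a smoothed density.
Gaussian smoothing bounds the Hessian of the log-density from below, and the envelope with parameter $\lambda$ supplies the upper bound $1/\lambda$.
A priori, passing to the envelope changes the distribution by $O(\lambda d)$ in relative entropy, which is too much to preserve its mixing behavior.
The key observation is that, at a suitable noise level, the change is only $o(\lambda d)$, because its leading term is a difference of two Fisher informations.

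Several ingredients are borrowed.
Moreau envelopes were used for Langevin sampling in \cite{DMP18}, where they are applied to a convex potential; we apply them with the opposite sign.
We use the entropy dissipation argument of \cite{VeWi19} in the averaged form of \cite{BCESZ22}, and the Wasserstein continuity of entropy as in \cite{OtVi00,PoWu16}.
Distributions with small relative Fisher information are studied in \cite{BCESZ22,LMRRW24}, and Langevin dynamics started from data in \cite{KLV25}.
Other decompositions of general high-dimensional measures into concentrated pieces appear in \cite{Au18,El20}.
Our counterexample builds on the observation of \cite{KhNa06} that quotients by codes and lattices can have both a large spectral gap and a large diameter.

Section \ref{sec:setting} describes the sampler and the relevant inequalities, and Section \ref{sec:main} states the results.
They are proved in Section \ref{sec:proof}, with three auxiliary lemmas deferred to Appendix \ref{sec:app}.

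\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{op}$ for the operator norm and $\preceq$ for the order on symmetric matrices.
$\W_p$ is the $p$-Wasserstein distance, $\KL$ is the Kullback--Leibler divergence, and $\gamma_s:=N(0,sI_d)$.
For distributions $Q$ and $P$ with smooth positive densities $q$ and $p$, we set
\[
H(Q):=-\int\log q\dd Q,\qquad \I(Q):=\int|\nabla\log q|^2\dd Q,\qquad \I(Q\mid P):=\int\Big|\nabla\log\frac qp\Big|^2\dd Q.
\]
The letters $c$ and $C$ denote positive universal constants, and $x\lesssim y$ means $x\le Cy$.

\section{Setting}\label{sec:setting}

The target $P^*$ is a distribution on $\R^d$ with a finite second moment and covariance matrix $\Sigma$.
It need not have a density.
For $s>0$ let $P_s:=P^**\gamma_s$, with density $p_s$.
For $0<t<1$ let $\pi_t$ be the density of $\sqrt t\,\xi+\sqrt{1-t}\,Z$, where $\xi\sim P^*$ and $Z\sim\gamma_1$ are independent.

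We follow the conventions of \cite{Ko26}.
A DDPM with $N$ steps is specified by times $0<t_0<\dots<t_N=1-\delta$, an initialization vector $\hat\mu\in\R^d$ and score proxies $\s_i:\R^d\to\R^d$.
With $\beta_i:=1-t_i/t_{i+1}$ and independent $Z_i\sim\gamma_1$, it is the recursion
\begin{equation}\label{eq:ddpm}
\Y_0\sim N(\sqrt{t_0}\hat\mu,I_d),\qquad
\Y_{i+1}=\frac{\Y_i+\beta_i\s_i(\Y_i)}{\sqrt{1-\beta_i}}+\sqrt{\beta_i}Z_i\quad(0\le i<N).
\end{equation}
We call the law of $\Y_N$ the \emph{output}.

\subsection{Assumptions on the score proxies}

The first condition below is the one used in \cite[Theorems 3.3 and 3.4]{Ko26}.
\begin{enumerate}[leftmargin=3em]
\item[{[L]}] Each $\s_i$ is Lipschitz and, for a non-decreasing function $L\ge0$,
\[
-\frac{2t_i}{1-t_i}I_d\preceq I_d+\nabla\s_i\preceq t_iL(t_i)I_d\quad\text{a.e.}
\]
\item[{[N]}] Each $\s_i$ is the gradient of a smooth function and $-(1-t_i)^{-1}I_d\preceq\nabla\s_i\preceq0$.
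\end{enumerate}
Under [N], the denoiser $y\mapsto y+(1-t_i)\s_i(y)$ is monotone and nonexpansive.
The true scores of a log-concave target satisfy [N], and [N] implies [L] with $L\equiv1/t_0$.

We call a distribution a \emph{$K$-Lipschitz Gaussian image} if it is the push-forward of $N(0,I_D)$ by a $K$-Lipschitz map $\R^D\to\R^d$ for some $D$.

\begin{lemma}\label{lem:lip}
The output of a DDPM is a $K$-Lipschitz Gaussian image with $D=(N+1)d$, where $K=\exp(\int_{t_0}^{t_N}L(t)\dd t)$ under \textup{[L]} and $K=\sqrt{2/t_0}$ under \textup{[N]}.
\end{lemma}
\begin{proof}See Appendix \ref{app:lip}.\end{proof}

\subsection{Functional inequalities}

For a smooth positive probability density $f$ with respect to $P$, put $\I(fP\mid P):=\int|\nabla f|^2f^{-1}\dd P$.
We consider the logarithmic Sobolev, transport-information \cite{GLWY09} and quadratic transportation cost inequalities:
\begin{align*}
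LS(A):&\quad \KL(fP\mid P)\le\tfrac A2\,\I(fP\mid P)&&\text{for all such }f,\\
W_pI(A):&\quad \W_p(fP,P)\le A\sqrt{\I(fP\mid P)}&&\text{for all such }f,\\
T_2(A):&\quad \W_2(Q,P)\le\sqrt{2A\KL(Q\mid P)}&&\text{for all }Q.
\end{align*}
A $K$-Lipschitz Gaussian image satisfies $LS(K^2)$.
By the Otto--Villani theorem \cite{OtVi00}, $LS(A)$ implies $T_2(A)$, and hence $W_2I(A)$ and $W_1I(A)$.
It also implies the Poincar\'e inequality $\Var_P(f)\le A\int|\nabla f|^2\dd P$.

\section{Main results}\label{sec:main}

We begin with a result that imposes neither smoothness nor a functional inequality on the target.

\begin{theorem}\label{thm:dec}
Let $0<\eps\le1/2$ and suppose that $\Tr(\Sigma)\le d/\eps$.
Then there exist
\begin{itemize}
\item a schedule with $N\le(C/\eps)^{109}$, $\max_i\beta_i\le1/2$ and $\delta\le\eps^2$,
\item score proxies satisfying \textup{[N]},
\item a random initialization vector $\hat\mu$, and numbers $0<r<\sigma\le\eps^2$,
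\end{itemize}
such that the output $Q_{\hat\mu}$ for given $\hat\mu$ satisfies
\begin{equation}\label{eq:dec}
\W_2\big(\E[Q_{\hat\mu}],P^*\big)\le\eps\sqrt d
\qquad\text{and}\qquad
\E\big[\I(Q_{\hat\mu}*\gamma_r\mid P_\sigma)\big]\le\eps^2d.
\end{equation}
\end{theorem}
\begin{proof}See Section \ref{pr:dec}.\end{proof}

The content of the theorem lies in the second bound.
The trivial decomposition of $P_\sigma$ into the Gaussian measures $N(x,\sigma I_d)$ can have average relative Fisher information of order $d/\sigma$.
The components in \eqref{eq:dec} are instead almost stationary for the Langevin dynamics of $P_\sigma$, and yet they are Gaussian images with a dimension-free Lipschitz constant.
When all almost stationary distributions are close to the target, one component is enough.

\begin{theorem}\label{thm:ls}
Let $p\in\{1,2\}$, $A\ge1$ and $0<\eps\le1$.
Suppose that $P^*$ satisfies $W_pI(A)$ and $\Tr(\Sigma)\le Ad$.
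Then there is a DDPM satisfying \textup{[N]}, with $N\le(CA/\eps)^{109}$ and $t_0\ge2^{-N-1}$, whose output $Q$ obeys
\[
\W_p(Q,P^*)\le\eps\sqrt d.
\]
In particular, every distribution satisfying $LS(A)$ is within $\W_2$-distance $\eps\sqrt d$ of an $\exp\{(CA/\eps)^{109}\}$-Lipschitz Gaussian image.
\end{theorem}
\begin{proof}See Section \ref{pr:ls}.\end{proof}

\begin{rmk}[The score proxies]
Theorems \ref{thm:dec} and \ref{thm:ls} concern what Lipschitz DDPMs can represent.
Their proxies are built explicitly from the true score at one small noise level, and $\hat\mu$ is a multiple of one noisy data point.
We do not claim that $\s_i$ is close to $\nabla\log\pi_{t_i}$, nor that score matching finds these proxies.
No effort has been made to reduce the exponent $109$.
\end{rmk}

\begin{rmk}[An error term is necessary]
The density proportional to $|x|^{1/2}$ on $[-1,1]$ satisfies a logarithmic Sobolev inequality by the criterion of \cite{BoGo99}.
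It is not a Lipschitz Gaussian image, since the half-line $(-\infty,0]$ has mass $1/2$ and boundary measure zero.
\end{rmk}

\begin{corollary}[Characterization]\label{cor:equiv}
Let $\mathcal C$ be a family of distributions on Euclidean spaces of arbitrary dimensions.
Consider the following statement: for every $\eps>0$ there is $K<\infty$ such that each member of $\mathcal C$ on $\R^d$ is within $\W_2$-distance $\eps\sqrt d$ of
\begin{enumerate}[label=\textup{(\alph*)}]
\item the output of a DDPM with at most $K$ steps that satisfies \textup{[L]} with $L\equiv K$;
\item a $K$-Lipschitz Gaussian image;
\item a distribution satisfying $LS(K)$.
\end{enumerate}
The three versions of this statement are equivalent.
\end{corollary}
\begin{proof}
Lemma \ref{lem:lip} gives (a)$\Rightarrow$(b), and the Gaussian logarithmic Sobolev inequality gives (b)$\Rightarrow$(c).
For (c)$\Rightarrow$(a), apply Theorem \ref{thm:ls} with $p=2$ to the approximating distribution.
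\end{proof}

By \cite[Theorem 3.5]{Ko26}, the isotropic log-concave distributions have property (a).
Thus they violate $T_2$ only in a way that a small perturbation repairs.
One might expect the same of all distributions with bounded Poincar\'e constant, since they cannot consist of two well-separated modes, which is the usual obstacle for Lipschitz generators \cite{SDDD22}.
The next result shows otherwise.

\begin{theorem}\label{thm:poincare}
For infinitely many $d$, there is a distribution $P^*$ on the sphere of radius $\sqrt d$ in $\R^d$, with mean zero, $\Sigma=I_d$ and Poincar\'e constant at most $C$, such that
\[
\W_1(Q,P^*)\ge c\sqrt d-C\sqrt A\,d^{1/4}
\]
for every $A>0$ and every $Q$ satisfying $T_2(A)$.
\end{theorem}
\begin{proof}See Section \ref{pr:poincare}.\end{proof}

By Lemma \ref{lem:lip}, every DDPM satisfying [L] with $\int_{t_0}^{t_N}L(t)\dd t\le\frac14\log d-C$ therefore has error at least $c\sqrt d$ on this target, whatever its schedule, initialization and proxies.

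\begin{rmk}
The inequality $T_2$ lies between the logarithmic Sobolev and Poincar\'e inequalities, and it is strictly weaker than the former \cite{CaGu06}.
We do not know whether $T_2(K)$ can be added to the list in Corollary \ref{cor:equiv}.
\end{rmk}

Finally, we turn to proxies that do approximate the true score.
It is known that the Hessian of $\log\pi_t$ is always controlled on average, in Frobenius norm \cite{BDDD24}.
We show that a small modification of the score has its Jacobian controlled everywhere, in operator norm.
The error is measured with the weight that appears in KL bounds for the DDPM; see \cite[Proposition 3.3]{Ko26}.

\begin{theorem}\label{thm:score}
Let $M\ge2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $P^*$ there are gradient fields $(\s_t)_{0<t<1}$ such that $\s_t$ is $M/(1-t)$-Lipschitz and, for all $0<t_0<1-\delta<1$,
\[
\int_{t_0}^{1-\delta}\|\s_t-\nabla\log\pi_t\|^2_{L^2(\pi_t)}\frac{\dd t}{t}\le\frac{8d}{M}\Big(1+\log\frac1{t_0\delta}\Big).
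\]
\item For all $d$ sufficiently large in terms of $M$, there is a $P^*$ supported in the ball of radius $\sqrt d$ such that every measurable family of $M/(1-t)$-Lipschitz fields satisfies
\[
\int_{1/2}^{2/3}\|\s_t-\nabla\log\pi_t\|^2_{L^2(\pi_t)}\frac{\dd t}{t}\ge\frac{cd}{M}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{pr:score}.\end{proof}

Hence a Lipschitz constraint costs little in score error per coordinate, for every target.
This does not conflict with Theorem \ref{thm:poincare}: the conversion of score error into Wasserstein error in \cite[Theorem 3.3]{Ko26} loses a factor exponential in $M$.

\section{Proofs of the main results}\label{sec:proof}

\subsection{Entropy along the heat flow}

We recall some standard facts.
Let $\nu$ have a finite second moment, and identify $\nu_s:=\nu*\gamma_s$ with its density.
Tweedie's formula and its derivative give
\begin{equation}\label{eq:semi}
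\nabla^2\log\nu_s\succeq-s^{-1}I_d,\qquad \I(\nu_s)\le d/s.
\end{equation}
The function $s\mapsto\I(\nu_s)$ is non-increasing, and $\frac{\mathrm d}{\mathrm ds}H(\nu_s)=\frac12\I(\nu_s)$.

If a curve $(\mu_t)$ solves the continuity equation with velocity field $v_t$, then $\W_2(\mu_0,\mu_t)\le\int_0^t\|v_u\|_{L^2(\mu_u)}\dd u$ \cite[Theorem 8.3.1]{AGS08}.
The heat flow has velocity $-\frac12\nabla\log\nu_s$.
Writing $\I_s:=\I(P_s)$, we thus have
\begin{equation}\label{eq:heat}
H(P_{s+\tau})-H(P_s)\ge\frac\tau2\I_{s+\tau},\qquad \W_2(P_s,P_{s+\tau})\le\frac\tau2\sqrt{\I_s}.
\end{equation}
We also use the relative de Bruijn identity (see, e.g., \cite{Ve10}) in the form
\begin{equation}\label{eq:debruijn}
\frac12\int_0^\infty\I(\nu*\gamma_r\mid P_{s+r})\dd r\le\KL(\nu\mid P_s).
\end{equation}

The first lemma is a dimension-free form of the lower semicontinuity of Fisher information.

\begin{lemma}\label{lem:lsc}
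Let $\mu$ have a smooth positive density and a finite second moment.
If $0<\tau\le s$ and $\Delta:=\W_2(\mu,P_s)$, then
\[
\I(\mu)\ge\I_{s+\tau}-4\tau^{-3/2}\sqrt d\,\Delta-2\tau^{-2}\Delta^2.
\]
\end{lemma}

\begin{proof}
We may assume $\I(\mu)<\infty$.
Let $\nu$ and $\nu'$ have finite second moments, let $\nu'$ have a density, and let $a\ge\tau$.
Suppose that $\W_2(\nu',\nu_a)\le\Delta$, and take an optimal coupling $Y\sim\nu_a$, $Y'\sim\nu'$.
By \eqref{eq:semi},
\[
\log\nu_a(Y')\ge\log\nu_a(Y)+\nabla\log\nu_a(Y)\cdot(Y'-Y)-\frac{|Y'-Y|^2}{2\tau}.
\]
Since $H(\nu')\le-\E[\log\nu_a(Y')]$, it follows that
\[
H(\nu')\le H(\nu_a)+\sqrt{d/\tau}\,\Delta+\frac{\Delta^2}{2\tau}.
\]
Apply this to the pairs $(\nu',\nu_a)=(\mu,P_s)$ and $(P_{s+\tau},\mu*\gamma_\tau)$.
We obtain
\[
\frac\tau2\I(\mu)\ge H(\mu*\gamma_\tau)-H(\mu)\ge H(P_{s+\tau})-H(P_s)-2\sqrt{d/\tau}\,\Delta-\frac{\Delta^2}\tau.
\]
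Now use \eqref{eq:heat}.
\end{proof}

\subsection{The Moreau envelope of the log-density}\label{sec:moreau}

Fix $s>0$ and $0<\lambda\le s/2$, and put $\theta:=\lambda/s$.
Define
\[
\ell:=\log p_s,\qquad b:=\nabla\ell,\qquad
w(y):=\min_{z\in\R^d}\Big\{\ell(z)+\frac{|y-z|^2}{2\lambda}\Big\},\qquad g:=\nabla w.
\]

\begin{lemma}\label{lem:moreau}
The function $w$ is smooth and $\|\nabla^2w\|_{op}\le1/\lambda$.
Moreover, pointwise,
\begin{equation}\label{eq:moreau}
\frac\lambda2(1-\theta)|g|^2\le\ell-w\le\lambda\,b\cdot g-\frac\lambda2(1-\theta)|g|^2\le\frac{\lambda|b|^2}{2(1-\theta)}.
\end{equation}
In particular, $w\le\ell$ and $|g|\le2|b|$.
\end{lemma}

\begin{proof}
By \eqref{eq:semi}, the objective defining $w$ is strongly convex.
Its minimizer $z=z(y)$ is the unique solution of $y=z+\lambda b(z)$, so it depends smoothly on $y$, and $g(y)=(y-z)/\lambda=b(z)$.
The eigenvalues of $\nabla^2w(y)$ are $a/(1+\lambda a)$, where $a\ge-1/s$ runs over those of $\nabla^2\ell(z)$.
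They lie in $[-1/(s-\lambda),1/\lambda]\subset[-1/\lambda,1/\lambda]$.

Applying \eqref{eq:semi} at $z$ and at $y$ gives, with $g=g(y)$,
\[
\ell(y)\ge\ell(z)+\lambda|g|^2-\frac{\lambda\theta}2|g|^2,\qquad
\ell(z)\ge\ell(y)-\lambda\,b(y)\cdot g-\frac{\lambda\theta}2|g|^2.
\]
Since $w(y)=\ell(z)+\frac\lambda2|g|^2$, these are the first two inequalities in \eqref{eq:moreau}.
The third follows by maximizing over $g$.
Comparing the first and third expressions in \eqref{eq:moreau} gives $(1-\theta)|g|\le|b|$.
\end{proof}

For a distribution $Q$ with smooth positive density $q$, set
\[
\F(Q):=\int(\log q-w)\dd Q,\qquad J(Q):=\int|\nabla\log q-g|^2\dd Q.
\]
The function $e^w\le p_s$ is integrable.
Thus $J$ is the Fisher information relative to the distribution proportional to $e^w$, and $\F$ is the corresponding KL divergence up to an additive constant.
By \eqref{eq:moreau},
\begin{equation}\label{eq:F}
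\F(Q)\ge\KL(Q\mid P_s)+\frac\lambda2(1-\theta)\int|g|^2\dd Q\ge0,
\qquad
\F(P_s)\le\frac{\lambda\,\I_s}{2(1-\theta)}.
\end{equation}

The next lemma uses the upper Hessian bound to show that $J$ is stable under noise of variance comparable to $\lambda$.

\begin{lemma}\label{lem:stable}
For every $0<r\le\lambda/2$ there is a vector field $g_r$ such that, for every $Q$ as above,
\[
\int|\nabla\log(Q*\gamma_r)-g_r|^2\dd(Q*\gamma_r)\le4J(Q).
\]
\end{lemma}

\begin{proof}
For $y\in\R^d$, let $Q_y$ and $\nu_y$ have densities proportional to $q(z)e^{-|y-z|^2/(2r)}$ and $e^{w(z)-|y-z|^2/(2r)}$, respectively.
Denote their means by $m(y)$ and $m'(y)$.
Then $\nabla\log(Q*\gamma_r)(y)=(m(y)-y)/r$, and we set $g_r(y):=(m'(y)-y)/r$.

Since $1/r-1/\lambda\ge1/(2r)$, the measure $\nu_y$ is $1/(2r)$-strongly log-concave.
By the Bakry--\'Emery criterion it satisfies $LS(2r)$, and hence $W_2I(2r)$.
Therefore
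\[
|m(y)-m'(y)|^2\le4r^2\,\I(Q_y\mid\nu_y)=4r^2\int|\nabla\log q-g|^2\dd Q_y.
\]
Integrate over $y\sim Q*\gamma_r$, under which the average of $Q_y$ is $Q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dec}}\label{pr:dec}

We run the Euler scheme for the Langevin dynamics with drift $g/2$.
The following elementary lemma turns it into a DDPM.

\begin{lemma}\label{lem:embed}
Let $0<\eta\le1/8$ and $N\ge1/\eta$, and let $\psi_0,\dots,\psi_{N-1}$ be smooth functions with $\|\nabla^2\psi_i\|_{op}\le1/4$.
Consider the recursion
\[
V_0\sim N(x,2\eta I_d),\qquad V_{i+1}=V_i+\nabla\psi_i(V_i)+\sqrt\eta Z_i.
\]
There are a schedule with $\max_i\beta_i\le1/2$ and $\delta\le2\eta$, and proxies satisfying \textup{[N]}, neither depending on $x$, such that the output for $\hat\mu=x/\sqrt{2\eta t_0}$ is the law of $V_N$.
\end{lemma}
\begin{proof}See Appendix \ref{app:embed}.\end{proof}

It suffices to prove the theorem when $1/\eps$ is an integer, with $N\le\eps^{-109}$ and with the remaining bounds involving $\eps$ multiplied by universal constants.
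One then replaces $\eps$ by $1/\lceil C/\eps\rceil$.
Set
\[
\tau:=\eps^6,\qquad T:=\eps^{-7},\qquad\lambda:=\eps^{31},\qquad\eta:=\eps^{102}.
\]

\medskip\noindent\emph{Step 1: The noise level and the process.}
The function $s\mapsto\I_s$ is non-negative and non-increasing, and $\I_{\eps^2}\le d/\eps^2$.
Dividing $[\eps^2,2\eps^2]$ into $\eps^{-4}$ intervals of length $\tau$, we find $s\in[\eps^2,2\eps^2]$ such that
\begin{equation}\label{eq:generic}
\I_s-\I_{s+\tau}\le\eps^2d.
\end{equation}
We use the notation of Section \ref{sec:moreau} with these values of $s$ and $\lambda$.
Then $\theta\I_s\le\eps^{27}d$, so \eqref{eq:F} gives
\begin{equation}\label{eq:F0}
\F(P_s)\le\frac\lambda2(\I_s+\eps^2d)\le\lambda\eps^{-2}d.
\end{equation}

Let $X\sim P_{s-2\eta}$ and $U_0:=X+\sqrt{2\eta}Z$, where $Z\sim\gamma_1$ is independent of $X$.
With an independent standard Brownian motion $(B_t)$, define
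\[
U_t:=U_{k\eta}+\frac{t-k\eta}2\,g(U_{k\eta})+B_t-B_{k\eta},\qquad k\eta<t\le(k+1)\eta.
\]
Let $\mu_t$ be the law of $U_t$, and let $\mu_t^x$ be its conditional law given $X=x$.
Then $\mu_0=P_s$.
Since Gaussian measures maximize entropy for a given variance,
\begin{equation}\label{eq:Fbar0}
\E[\F(\mu_0^X)]=\F(P_s)+H(P_s)-H(\gamma_{2\eta})\le d+\frac d2\log\frac{\eps^{-1}+s}{2\eta}\le\frac{20d}\eps.
\end{equation}

\medskip\noindent\emph{Step 2: Dissipation.}
We follow the interpolation argument of \cite{VeWi19,BCESZ22}.
For $k\eta<t<(k+1)\eta$, the curve $(\mu_t)$ solves the continuity equation with velocity
\[
v_t(y)=\tfrac12\big(\E[g(U_{k\eta})\mid U_t=y]-\nabla\log\mu_t(y)\big).
\]
Put $e_t:=\E[|g(U_t)-g(U_{k\eta})|^2]$.
By Jensen's and Young's inequalities,
\begin{equation}\label{eq:diss}
\frac{\mathrm d}{\mathrm dt}\F(\mu_t)=\int(\nabla\log\mu_t-g)\cdot v_t\dd\mu_t\le-\frac14J(\mu_t)+\frac14e_t,
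\qquad
\|v_t\|^2_{L^2(\mu_t)}\le\frac{J(\mu_t)+e_t}2.
\end{equation}
The same argument applies to each $(\mu^x_t)$.
After averaging over $X$, the integrated form of the first inequality in \eqref{eq:diss} therefore also holds for $\E[\F(\mu^X_t)]$ and $\E[J(\mu_t^X)]$, with the same $e_t$.

Suppose that $\F(\mu_{k\eta})\le d$.
Then $\E[|g(U_{k\eta})|^2]\le4d/\lambda$ by \eqref{eq:F}.
As $g$ is $1/\lambda$-Lipschitz, on the next step we have
\[
e_t\le\frac1{\lambda^2}\Big(\frac{\eta^2d}\lambda+\eta d\Big)\le\frac{2\eta d}{\lambda^2}=\frac{2\lambda\eps^2d}T.
\]
By \eqref{eq:F0}, \eqref{eq:diss} and induction on $k$, the supposition holds for all $k\eta\le T$.
Consequently, for all $t\le T$,
\begin{equation}\label{eq:Ft}
\F(\mu_t)+\frac14\int_0^tJ(\mu_u)\dd u\le\frac\lambda2(\I_s+2\eps^2d).
\end{equation}
The bound on the velocity then gives
\begin{equation}\label{eq:close}
\W_2(\mu_t,P_s)^2\le T\int_0^t\|v_u\|^2_{L^2(\mu_u)}\dd u\lesssim T\lambda\eps^{-2}d=\eps^{22}d.
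\end{equation}

For the conditional laws, \eqref{eq:Fbar0} and $\F\ge0$ give $\int_0^T\E[J(\mu_u^X)]\dd u\lesssim d/\eps$.
We can therefore fix $t\in[T/2,T]$ such that
\begin{equation}\label{eq:J}
J(\mu_t)\le\E[J(\mu_t^X)]\lesssim\eps^6d.
\end{equation}
The first inequality holds because the score of a mixture is the conditional expectation of the scores of its components.

\medskip\noindent\emph{Step 3: Cancellation of the leading term.}
Lemma \ref{lem:lsc}, together with \eqref{eq:generic} and \eqref{eq:close}, gives $\I(\mu_t)\ge\I_s-C\eps^2d$.
Also, $\|g\|_{L^2(\mu_t)}\ge\sqrt{\I(\mu_t)}-\sqrt{J(\mu_t)}$.
Using \eqref{eq:J} and $\I_s\le d/\eps^2$, we conclude that
\[
\int|g|^2\dd\mu_t\ge\I_s-C\eps^2d.
\]
Insert this into \eqref{eq:F} and compare with \eqref{eq:Ft}.
The terms $\frac\lambda2\I_s$ cancel, leaving
\[
\KL(\mu_t\mid P_s)\le\frac\lambda2\Big(\I_s+2\eps^2d-(1-\theta)\int|g|^2\dd\mu_t\Big)\lesssim\lambda\eps^2d.
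\]
By \eqref{eq:debruijn}, there is an $r'\in[\lambda/4,\lambda/2]$ such that, with $\sigma:=s+r'$,
\begin{equation}\label{eq:Imix}
\I(\mu_t*\gamma_{r'}\mid P_\sigma)\le\frac8\lambda\KL(\mu_t\mid P_s)\lesssim\eps^2d.
\end{equation}

\medskip\noindent\emph{Step 4: The components.}
Let $Y:=U_t+\sqrt{r'}Z'$ with an independent $Z'\sim\gamma_1$, and put $S:=\nabla\log(\mu_t^X*\gamma_{r'})(Y)$.
Then $\E[S\mid Y]=\nabla\log(\mu_t*\gamma_{r'})(Y)$, and this is the best predictor of $S$ from $Y$ in mean square.
By orthogonality, Lemma \ref{lem:stable}, \eqref{eq:J} and \eqref{eq:Imix},
\begin{align}
\E\big[\I(\mu_t^X*\gamma_{r'}\mid P_\sigma)\big]
&=\E\big[|S-\E[S\mid Y]|^2\big]+\I(\mu_t*\gamma_{r'}\mid P_\sigma)\notag\\
&\le\E\big[|S-g_{r'}(Y)|^2\big]+\I(\mu_t*\gamma_{r'}\mid P_\sigma)\lesssim\eps^2d.\label{eq:Icomp}
\end{align}

Finally, let $N:=\lceil t/\eta\rceil$ and $\eta':=t-(N-1)\eta\in(0,\eta]$.
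Then $1/\eta\le N\le\eps^{-109}$.
Apply Lemma \ref{lem:embed} with $x=X$, with $\psi_i=\eta w/2$ for $i<N-1$, and with $\psi_{N-1}=\eta'w/2$.
The resulting output is $Q_{\hat\mu}=\mu_t^X*\gamma_{\eta-\eta'}$.
With $r:=r'-\eta+\eta'>0$, inequality \eqref{eq:Icomp} is the second bound in \eqref{eq:dec}.
For the first, \eqref{eq:close} gives
\[
\W_2(\E[Q_{\hat\mu}],P^*)\le\sqrt{\eta d}+\W_2(\mu_t,P_s)+\sqrt{sd}\lesssim\eps\sqrt d.
\]
Since $\sigma\le3\eps^2$ and $\delta\le2\eta$, the proof is complete.\qed

\subsection{Proof of Theorem \ref{thm:ls}}\label{pr:ls}

\begin{lemma}\label{lem:wi}
Suppose that $P^*$ satisfies $W_pI(A)$.
Let $R$ have a smooth positive density and all exponential moments.
Then, for every $\sigma>0$,
\[
\W_p(R,P^*)\le(A+\sigma)\sqrt{\I(R\mid P_\sigma)}+\sqrt{\sigma d}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:wi}.\end{proof}

Apply Theorem \ref{thm:dec} with $\eps':=\eps/(4A)$ in place of $\eps$.
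Fix a value of $\hat\mu$ for which $Q:=Q_{\hat\mu}$ satisfies $\I(Q*\gamma_r\mid P_\sigma)\le\eps'^2d$.
By Lemma \ref{lem:lip}, $Q$ has all exponential moments.
Lemma \ref{lem:wi} with $R=Q*\gamma_r$ then yields
\[
\W_p(Q,P^*)\le\sqrt{rd}+(A+1)\eps'\sqrt d+\sqrt{\sigma d}\le(A+3)\eps'\sqrt d\le\eps\sqrt d.
\]
Moreover, $t_0=(1-\delta)\prod_i(1-\beta_i)\ge2^{-N-1}$.
The last assertion follows from Lemma \ref{lem:lip}, because $LS(A)$ implies both $W_2I(A)$ and $\Sigma\preceq AI_d$.\qed

\subsection{Proof of Theorem \ref{thm:poincare}}\label{pr:poincare}

We use Gallager's low-density parity-check codes \cite{Ga63}.
There is an $\alpha>0$ such that, for infinitely many even $n$, some matrix $G\in\{0,1\}^{(n/2)\times n}$ has the following properties.
Each row contains six ones, each column contains three, and every nonzero solution of $Ga=0$ over $\mathbb F_2$ has at least $\alpha n$ nonzero entries.
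Schur's test gives $\|G\|_{op}^2\le18$.
Dividing an integer vector by the greatest common divisor of its entries and reducing modulo 2, we also get
\begin{equation}\label{eq:code}
a\in\mathbb Z^n\setminus\{0\},\quad Ga=0\quad\Longrightarrow\quad|a|^2\ge\alpha n.
\end{equation}

Let $\T:=\R/2\pi\mathbb Z$.
Take independent uniform random points $U\in\T^n$ and $V_1,\dots,V_n\in\T^{n/2}$, and put
\[
\Theta_j:=U+G^\top V_j\in\T^n,\qquad j=1,\dots,n.
\]
These are $n$ samples from one random coset of the subgroup $S:=G^\top\T^{n/2}$.
Let $\iota$ apply the map $\vartheta\mapsto\sqrt2(\cos\vartheta,\sin\vartheta)$ to each coordinate.
We define $P^*$ as the law of $\iota(\Theta_1,\dots,\Theta_n)$ on $\R^d$, where $d=2n^2$.

The $n^2$ angles are uniform and pairwise independent.
For two angles with different coordinate indices, this follows by conditioning on $(V_j)$.
For two with the same index, it follows by conditioning on $U$, since no column of $G$ vanishes.
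Hence $P^*$ has mean zero and identity covariance, and it is supported on the sphere of radius $\sqrt d$.

\medskip\noindent\emph{The Poincar\'e inequality.}
Let $f$ be smooth on $\R^d$, and set $F(U,V):=f(\iota(\Theta))$.
The function $F$ is invariant under $(U,V_1,\dots,V_n)\mapsto(U-G^\top v,V_1+v,\dots,V_n+v)$ for every $v\in\T^{n/2}$.
So its Fourier coefficients are supported on frequencies $(a,k_1,\dots,k_n)$ with $Ga=\sum_jk_j$.
For a nonzero frequency of this kind, either some $k_j$ is nonzero or \eqref{eq:code} applies to $a$.
In both cases, $\sum_j|k_j|^2+|a|^2/(\alpha n)\ge1$.
By Parseval's identity and the chain rule,
\[
\Var[F]\le\E\Big[\sum_j|\nabla_{V_j}F|^2+\frac{|\nabla_UF|^2}{\alpha n}\Big]\le2\Big(18+\frac1\alpha\Big)\int|\nabla f|^2\dd P^*.
\]

\medskip\noindent\emph{The distance bound.}
Let $q=400$.
The regular grid with $q^{n/2}$ points in $\T^{n/2}$ is mapped by $G^\top$ to a $(3\pi\sqrt n/q)$-net of $S$.
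A ball of radius $4\pi\sqrt n/q$ in $\T^n$ has normalized volume at most $(2\sqrt{2\pi e}/q)^n\le(9/q)^n$.
Since $\Theta_j$ is uniform, for every fixed $u\in\T^n$,
\[
\Pr\big(\dist(\Theta_j,u+S)\le\pi\sqrt n/q\big)\le(9/\sqrt q)^n\le\tfrac12.
\]
Let $f_u(x)$ be the Euclidean distance from $x\in\R^d$ to the set $\iota((u+S)^n)$.
The map $\iota$ distorts distances by at most a constant factor, and $(\sum_jx_j^2)^{1/2}\ge n^{-1/2}\sum_jx_j$.
Hence, for a universal $c_0>0$,
\[
\int f_u\dd P^*\ge c_0\sqrt d\qquad\text{for every }u\in\T^n.
\]
On the other hand, $f_u(\iota(\Theta))\le\sqrt{2n}\,\dist(u,U)$.
There is thus a grid $\mathcal N\subset\T^n$ with $\log|\mathcal N|\le Cn$ such that $\min_{u\in\mathcal N}f_u\le c_0\sqrt d/2$ on the support of $P^*$.

Now suppose that $Q$ satisfies $T_2(A)$, and write $\Delta:=\W_1(Q,P^*)$.
By \cite{BoGo99}, every 1-Lipschitz function is sub-Gaussian under $Q$ with variance proxy $A$.
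All the $f_u$ and their minimum are 1-Lipschitz.
The maximal inequality for sub-Gaussian variables gives
\[
\frac{c_0}2\sqrt d+\Delta\ge\int\min_{u\in\mathcal N}f_u\dd Q\ge\min_{u\in\mathcal N}\int f_u\dd Q-\sqrt{2A\log|\mathcal N|}\ge c_0\sqrt d-\Delta-C\sqrt{An}.
\]
Since $n\le\sqrt d$, this is the asserted bound.\qed

\subsection{Proof of Theorem \ref{thm:score}}\label{pr:score}

Put $s:=(1-t)/t$, so that $\nabla\log\pi_t(y)=t^{-1/2}(\nabla\log p_s)(y/\sqrt t)$.
Write $\s_t(y)=t^{-1/2}g(y/\sqrt t)$.
Then $\s_t$ is $M/(1-t)$-Lipschitz if and only if $g$ is $M/s$-Lipschitz.
The integrals in the theorem become $\int\|g-\nabla\log p_s\|_{L^2(P_s)}^2\dd s$ over the corresponding range of $s$.

\medskip\noindent(a)
Take $g$ as in Section \ref{sec:moreau} with $\lambda=s/M$.
By Lemma \ref{lem:moreau},
\begin{equation}\label{eq:pointwise}
|b-g|^2\le|b|^2-\frac2\lambda(\ell-w)+4\theta|b|^2.
\end{equation}
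Let $Y\sim P_s$ and $Y'\sim P_{s+2\lambda}$ be optimally coupled.
By definition, $w(Y)\le\ell(Y')+|Y-Y'|^2/(2\lambda)$.
Also, $-\E[\ell(Y')]\ge H(P_{s+2\lambda})$.
So \eqref{eq:heat} gives
\[
\E[(\ell-w)(Y)]\ge H(P_{s+2\lambda})-H(P_s)-\frac{\W_2(P_s,P_{s+2\lambda})^2}{2\lambda}\ge\lambda\I_{s+2\lambda}-\frac\lambda2\I_s.
\]
With $\kappa:=1+2/M$, inserting this into \eqref{eq:pointwise} yields
\[
\|b-g\|_{L^2(P_s)}^2\le2(\I_s-\I_{\kappa s})+\frac{4d}{Ms}.
\]
The function $\phi(s):=s\I_s$ takes values in $[0,d]$.
Hence, for $0<s_0<s_1$,
\[
\int_{s_0}^{s_1}(\I_s-\I_{\kappa s})\dd s
=\int_{s_0}^{s_1}\Big\{\phi(s)-\phi(\kappa s)+\Big(1-\frac1\kappa\Big)\phi(\kappa s)\Big\}\frac{\dd s}s
\le d\log\kappa+\frac{2d}M\log\frac{s_1}{s_0}.
\]
Here $\log\kappa\le2/M$, and in our range $s_1/s_0\le1/(t_0\delta)$.
This proves (a).

\medskip\noindent(b)
Fix $M$ and let $d\to\infty$.
Shannon's random coding argument for the Gaussian channel \cite[Chapter 9]{CoTh06} provides codebooks $\mathcal K_d$ in the ball of radius $\sqrt d$ with $\log|\mathcal K_d|=(\frac12\log2-o(1))d$ and error probability $o(1)$ under the noise $\gamma_1$.

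We may take the codewords to be $\sqrt d/2$-separated.
Indeed, by the chi-square lower tail bound, two independent Gaussian codewords are that close with probability at most $(e^{7/8}/8+o(1))^{d/2}=o(2^{-d/2})$.
Deleting the offending words therefore removes only a vanishing fraction.
We may also take $|\mathcal K_d|$ to be even.

Let $P^*$ be uniform on $\mathcal K_d$.
By Fano's inequality, the mutual information across the channel is at least $\frac d2\log2-o(d)$.
Hence $\KL(P_1\mid\gamma_2)=o(d)$, and Talagrand's inequality gives $\W_2(P_1,\gamma_2)=o(\sqrt d)$.

Let $1-(20M)^{-1}\le s\le1$, and let $g$ be $M/s$-Lipschitz.
The map $D(y):=y+sg(y)$ is $(M+1)$-Lipschitz; let $Q$ be the push-forward of $\gamma_2$ by $D$.
The optimal denoiser $y+s\nabla\log p_s(y)$ has mean squared error $o(d)$, uniformly in $s\le1$, because the code is decodable.
By \eqref{eq:heat}, $\W_2(P_s,P_1)\le(1-s)\sqrt d$.
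Therefore
\[
\W_2(Q,P^*)\le(M+1)(1-s)\sqrt d+\|g-\nabla\log p_s\|_{L^2(P_s)}+o(\sqrt d).
\]
Let $f$ be the distance to a fixed half of $\mathcal K_d$, truncated at $\sqrt d/2$.
Its standard deviation is $\sqrt d/4$ under $P^*$.
Under $Q$ it is at most $\sqrt2(M+1)$, by the Gaussian Poincar\'e inequality.
Since $f$ is 1-Lipschitz, $\W_2(Q,P^*)\ge\sqrt d/4-\sqrt2(M+1)$.

It follows that $\|g-\nabla\log p_s\|_{L^2(P_s)}\ge\sqrt d/8$ for large $d$, throughout an interval of $s$ of length $(20M)^{-1}$.
The corresponding values of $t$ lie in $[1/2,2/3]$, which proves (b).\qed

\appendix
\section{Appendix: Additional proofs}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:lip}}\label{app:lip}

Regard $\Y_N$ as a function of the standard Gaussian vector $(\Y_0-\sqrt{t_0}\hat\mu,Z_0,\dots,Z_{N-1})$, and put $h_i:=t_{i+1}-t_i\le1-t_i$.

Assume [L].
As in \cite[Section 4]{Ko26}, $\sqrt{t_{i+1}}\Y_{i+1}$ is the sum of $\sqrt{h_i}Z_i$ and a function of $\sqrt{t_i}\Y_i$ with Jacobian $I_d+\frac{h_i}{t_i}(I_d+\nabla\s_i)$.
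The eigenvalues of this matrix lie in $[-1,1+h_iL(t_i)]$.
By the Cauchy--Schwarz inequality, $\sqrt{t_N}\Y_N$ has Lipschitz constant at most $(t_0+\sum_ih_i)^{1/2}\exp(\sum_ih_iL(t_i))$.
This gives the first claim.

Under [N], we have $0\preceq I_d+\beta_i\nabla\s_i\preceq I_d$, since $\beta_i\le1-t_i$.
So the map $\Y_i\mapsto\Y_{i+1}$ is $\sqrt{t_{i+1}/t_i}$-Lipschitz.
The squared Lipschitz constant of $\Y_N$ is then at most $1/t_0+\sum_i\beta_i/t_{i+1}$.
This is at most $2/t_0$, because $\beta_i/t_{i+1}\le1/t_i-1/t_{i+1}$.\qed

\subsection{Proof of Lemma \ref{lem:embed}}\label{app:embed}

Define the times by
\[
\frac{t_i}{1-t_i}=2^{i-N+1}\,\frac{1-2\eta}{2\eta},\qquad 0\le i\le N.
\]
Then $t_{i+1}=2t_i/(1+t_i)$ and $\beta_i=(1-t_i)/2$.
Also, $\delta\le1-t_{N-1}=2\eta$ and $t_0\le N2^{-N}\le1/4$.

Put $a_0:=(2\eta)^{-1/2}$ and $a_{i+1}:=\sqrt{\beta_i/\eta}$, so that $a_N=1$.
The vectors $\Y_i:=a_iV_i$ satisfy \eqref{eq:ddpm} with the stated $\hat\mu$ and the gradient fields
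\[
\s_i(y):=\frac1{\beta_i}\Big\{\sqrt{1-\beta_i}\,a_{i+1}\Big(\frac y{a_i}+\nabla\psi_i\Big(\frac y{a_i}\Big)\Big)-y\Big\}.
\]
We have $I_d+\beta_i\nabla\s_i=\rho_i(I_d+\nabla^2\psi_i)$, where $\rho_i:=\sqrt{1-\beta_i}\,a_{i+1}/a_i$.
Explicitly,
\[
\rho_0^2=\frac{1-t_0^2}2\in\Big[\frac{15}{32},\frac12\Big],\qquad
\rho_i^2=\frac{1+3t_{i-1}}{2(1+t_{i-1})^2}\in\Big[\frac12,\frac9{16}\Big]\quad(i\ge1).
\]
The eigenvalues of $I_d+\beta_i\nabla\s_i$ therefore lie in $[1/2,1]$.
Since $2\beta_i=1-t_i$, this is [N].\qed

\subsection{Proof of Lemma \ref{lem:wi}}\label{app:wi}

We may assume that $\mathcal J:=\I(R\mid P_\sigma)$ is finite.
Write $R=fP_\sigma$, and let $(\xi,\zeta)$ have the law $f(x+z)P^*(\mathrm dx)\gamma_\sigma(\mathrm dz)$.
Then $\xi+\zeta\sim R$ and $\xi\sim\bar fP^*$, where $\bar f:=f*\gamma_\sigma$.

The ratio $e^{-|y-x|^2/(2\sigma)}/p_\sigma(y)$ grows at most exponentially in $|y|$, locally uniformly in $x$.
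By the moment assumption on $R$ and the finiteness of $\mathcal J$, it follows that $\bar f$ is smooth and $\nabla\bar f=(\nabla f)*\gamma_\sigma$.
The Cauchy--Schwarz inequality gives $\I(\bar fP^*\mid P^*)\le\mathcal J$.
Hence $\W_p(\bar fP^*,P^*)\le A\sqrt{\mathcal J}$.

The conditional law of $\zeta$ given $\xi$ has average Fisher information $\mathcal J$ relative to $\gamma_\sigma$.
Since $\gamma_\sigma$ satisfies $W_2I(\sigma)$, we get $\E[|\zeta|^2]^{1/2}\le\sqrt{\sigma d}+\sigma\sqrt{\mathcal J}$.
The triangle inequality finishes the proof.\qed

\end{document}
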